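\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{Spot Checks Suffice: Optimal Audits for Proportional Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering computed by $k$-means may underrepresent large groups of datapoints, so one would like to audit it. With $n$ datapoints, $m$ candidates and $k$ centers, the default-coalition test of He, Vollen and Elkind audits the axiom mPJR+ within a factor of $3$ in time $O(mn\log n+mnk)$. They also showed that exact verification of Proportionally Representative Fairness (PRF) is coNP-complete, and asked whether core-like axioms have efficiently verifiable relaxations. We determine how accurately each of these axioms can be audited, both in polynomial time and in time almost linear in $(n+m)k$, which for $m=O(n)$ is the cost of one iteration of $k$-means. For PRF the answer is $5$ in both regimes: a test based on $3k$ random datapoints attains this factor, and no polynomial-time algorithm improves on it unless the Exponential Time Hypothesis fails. For mPJR+ we attain the factor $3+\eps$ in time $O(mk)+(nk)^{1+o(1)}$, whereas every factor below $3$ requires $\Omega(mn)$ distance queries. For the core of Ebadian and Micha the optimal factor is $3$ in polynomial time, unless P${}={}$NP, and $2+\sqrt5$ in the fast regime. For the proportional representation axiom of Kalayci, Kempe and Kher the threshold is $3$ in both regimes, again under the Exponential Time Hypothesis. Our audits work in every metric space, do not relax the size of coalitions, and support every rejection with a violating coalition.
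\end{abstract}

\section{Introduction}

Centroid clustering summarizes a dataset by $k$ centers. When the datapoints are people, a low total cost is not the only thing we may want from the summary. A compact group that makes up an $\ell/k$ fraction of the data can reasonably expect $\ell$ centers in its vicinity.

Several axioms express this expectation. They include Proportionally Representative Fairness (PRF) \citep{aziz2024}, its strengthening mPJR+ \citep{he2026}, the core \citep{chen2019,ebadian2025}, and the sum-based notion of \citet{kalayci2024}. Standard clustering methods guarantee none of them. \citet{he2026} therefore proposed to keep the standard methods and audit their output. They proved that PRF is coNP-complete to verify and that mPJR+ is verifiable in polynomial time. They also gave a faster test, based on \emph{default coalitions}, that audits mPJR+ up to a factor of $3$ in the distances.

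Two questions remain. The first concerns speed. The default-coalition test takes time $O(mn\log n+mnk)$ for $n$ datapoints and $m$ candidates. If every datapoint is a candidate, this is quadratic in the size of the dataset, while an iteration of $k$-means evaluates only $nk$ distances. Can an audit be about as cheap as the clustering it examines? The second concerns accuracy. The default-coalition test can reject a selection that satisfies PRF, and \citet{he2026} leave open whether their approach extends to the other two axioms. How closely can an efficient test approximate each of them?

\subsection{Our Contributions}

We answer both questions with matching upper and lower bounds. Each axiom has a version in which distances are relaxed by a factor $\alpha\ge1$. An \emph{$(\alpha,\gamma)$-audit} accepts every selection that satisfies the axiom with factor $\alpha$ and rejects every selection that violates it with factor $\gamma$. Table~\ref{tab} gives the infimum of the achievable $\gamma$. It uses the function
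\[
\varphi(\alpha):=\tfrac12\Bigl(3\alpha+1+\sqrt{(3\alpha+1)^2+4\alpha}\Bigr),\qquad \varphi(1)=2+\sqrt5 .
\]

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\toprule
Axiom & Time $((n+m)k)^{1+o(1)}$ & Polynomial time & Theorems\\
\midrule
PRF & $3\alpha+2$ (ETH) & $3\alpha+2$ (ETH) & \ref{thm:prf-hard}, \ref{thm:prf}\\
mPJR+ & $3\alpha$ (unconditional) & exact \citep{he2026} & \ref{thm:queries}, \ref{thm:plus}\\
Core & $\varphi(\alpha)$ (unconditional) & $3\alpha$ (P${}\ne{}$NP) & \ref{thm:core-hard}, \ref{thm:queries}, \ref{thm:core}\\
Sum representation & $3\alpha$ (ETH, $\alpha>1$) & $3\alpha$ (ETH, $\alpha>1$) & \ref{thm:core-hard}, \ref{thm:sum}\\
\bottomrule
\end{tabular}
\caption{The threshold $\gamma$ for $(\alpha,\gamma)$-audits. Parentheses give the assumptions of the lower bounds; ETH is the Exponential Time Hypothesis. The fast audits are randomized, and those for mPJR+ and sum representation come within an arbitrary $\eps>0$ of the threshold.}
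\label{tab}
\end{table}

Our main result concerns PRF. A test that examines the surroundings of $3k$ random datapoints audits PRF within a factor of $5$ in time $\widetilde O((n+m)k)$. Under ETH, no polynomial-time algorithm does better. In particular, no efficiently verifiable relaxation of PRF implies $\gamma$-PRF for a constant $\gamma<5$.

For mPJR+, we match the factor $3$ of default coalitions up to $\eps$, and replace the product $mn$ in the running time by the sum $m+n$. If the datapoints are distinct and are all candidates, the factor improves to $2+\eps$. Neither $3$ nor $2$ can be beaten with $o(mn)$ distance queries. Moreover, $\Omega((n+m)k)$ queries are needed for any finite factor, so the running time is essentially optimal as well.

The last two rows of the table settle the question of \citet{he2026} for both of the axioms that they name.

\subsection{Related Work}

\paragraph{Verification in multiwinner voting.}
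With approval ballots, PJR is coNP-complete to verify \citep{aziz2018}, while PJR+ can be verified by submodular minimization \citep{brill2023}. \citet{springham2026} recognized this minimization as a maximum-closure problem \citep{picard1976} and obtained an $O(m(nk)^{1+o(1)})$ verifier. We use the same minimum-cut formulation in Section~\ref{sec:plus}.

\paragraph{Auditing in clustering.}
\citet{chen2019} audit proportional fairness, which is the core at level $1$, on a random sample of the datapoints. The sample is used to estimate the sizes of coalitions, so their guarantee relaxes the quota $n/k$. We use samples only to decide where to look, and then count exactly. Using a random member of a large cluster as a stand-in for its center is a standard device in sublinear algorithms for metric spaces \citep[see, e.g.,][]{indyk1999}.

For the case where the candidates are the datapoints, \citet{ebadian2025} give a polynomial-time $(\alpha,3\alpha+2)$-audit of the core. It tries the deviation to the nearest neighbors of each datapoint. Our core test uses their deviations, and our analysis starts from an averaging step of \citet{kellerhals2024}. What is new here is the tight analysis, the sampled version, and the lower bounds. Our PRF test uses the default coalitions of \citet{he2026}, centered at datapoints instead of candidates.

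\section{Preliminaries}

An instance consists of a multiset $N$ of $n$ \emph{agents} and a set $M$ of $m$ \emph{candidates} in a metric space $(\mathcal U,d)$, together with an integer $k\le\min\{n,m\}$. The \emph{quota} is $q:=n/k$. We are given a \emph{center selection} $X\subseteq M$ with $|X|=k$, whose members we call \emph{centers}. An algorithm can query the distance between any two agents or candidates in unit time.

Write $B(v,r)$ for the closed ball of radius $r$ around $v$. For $S\subseteq N$, let $A_r(S):=M\cap\bigcup_{i\in S}B(i,r)$ and $r(c,S):=\max_{i\in S}d(i,c)$. The group $S$ is \emph{$\ell$-cohesive at radius $r$} if at least $\ell$ candidates $c$ satisfy $r(c,S)\le r$. For $Y\subseteq M$, let $d^\ell(i,Y)$ be the $\ell$-th smallest distance from $i$ to a member of $Y$, and let $D^\ell(i,Y)$ be the sum of the $\ell$ smallest. The triangle inequality gives $d^\ell(i,Y)\le d(i,j)+d^\ell(j,Y)$.

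\begin{definition}[Axioms]
Let $\gamma\ge1$.
\begin{itemize}
\item $X$ satisfies \emph{$\gamma$-PRF} if $|X\cap A_{\gamma r}(S)|\ge\ell$ for all $\ell\in[k]$, $r\ge0$, and $S\subseteq N$ such that $|S|\ge\ell q$ and $S$ is $\ell$-cohesive at radius $r$.
\item $X$ satisfies \emph{$\gamma$-mPJR+} if $|X\cap A_{\gamma r(c,S)}(S)|\ge\ell$ for all $\ell\in[k]$, $c\in M\setminus X$, and $S\subseteq N$ with $|S|\ge\ell q$.
\item $X$ is in the \emph{$\gamma$-core at level $\ell$} if there are no $T\subseteq M$ and $S\subseteq N$ such that $|T|\ge\ell$, $|S|\ge|T|\,q$, and $d^\ell(i,X)>\gamma\,d^\ell(i,T)$ for all $i\in S$.
\item For a fixed $\beta\ge1$, $X$ satisfies \emph{$\gamma$-sum representation} if $\sum_{i\in S}D^\ell(i,X)\le\gamma\sum_{i\in S}D^\ell(i,T)$ for all $\ell\in[k]$, $T\subseteq M$ with $|T|=\ell$, and $S\subseteq N$ with $|S|\ge\beta\ell q$.
\end{itemize}
\end{definition}

PRF is also known as mPJR \citep{kellerhals2024}. \citet{ebadian2025} denote the level by $q$ and speak of the $q$-core. Sum representation is the $(\beta,\gamma)$-proportional representation of \citet{kalayci2024}; rounding the quota up does not affect our results for it.

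\begin{definition}[Audit]
Let $1\le\alpha\le\gamma$. An \emph{$(\alpha,\gamma)$-audit} for an axiom accepts $X$ if it satisfies the axiom with factor $\alpha$, and rejects $X$ if it violates the axiom with factor $\gamma$. For the core, the level is part of the input. A randomized audit may err with probability $1/3$.
\end{definition}

We treat $\alpha$ and $\beta$ as rational constants. Our own audits have one-sided error: they reject only after finding a violation with factor $\alpha$. Repeating them $O(\log(1/\delta))$ times therefore reduces the error probability to $\delta$.

\section{The Intractability of Approximate Verification}

We first bound the accuracy of polynomial-time audits for PRF (Section~\ref{sec:prf-hard}) and for the core and sum representation (Section~\ref{sec:core-hard}). We then bound the number of distances that an audit has to read (Section~\ref{sec:queries}). The reductions specify only agent--candidate distances and rely on the following variant of the embedding of \citet{he2026}.

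\begin{lemma}\label{lem:metric}
Suppose that all prescribed agent--candidate distances lie in $[1,\Delta]$, and that any two distances to the same candidate differ by at most $2$. Then they extend to a metric of diameter at most $2\Delta$.
\end{lemma}

\begin{proof}
Take the shortest-path metric of the complete bipartite graph with these lengths. An indirect path from an agent $i$ to a candidate $c$ has at least three edges and ends with some edge $(j,c)$. Its length is at least $2+d(j,c)\ge d(i,c)$. Any two points are joined by a path with at most two edges.
\end{proof}

The \emph{density} of a set of $\kappa$ vertices in a graph is the number of edges that it spans divided by $\binom\kappa2$. We use the following result, which is known even for a subconstant $\delta$.

\begin{theorem}[\citealp{manurangsi2017}]\label{thm:dks}
Assume ETH and fix $\delta>0$. No polynomial-time algorithm, given a graph $G=(V,E)$ and $\kappa\le|V|$, distinguishes the \emph{clique case}, where $G$ has a clique of size $\kappa$, from the \emph{sparse case}, where every set of $\kappa$ vertices has density at most $\delta$.
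\end{theorem}

We may assume that $\kappa$ exceeds any given constant, since otherwise exhaustive search applies. Our conditional lower bounds extend to randomized audits under the randomized versions of their hypotheses.

\subsection{The Threshold for PRF}\label{sec:prf-hard}

\begin{theorem}\label{thm:prf-hard}
Assume ETH. For all $\alpha\ge1$ and $\gamma<3\alpha+2$, there is no polynomial-time $(\alpha,\gamma)$-audit for PRF.
\end{theorem}

Hiding a group that is cohesive at radius $1$ is not enough to go beyond $3\alpha$, because the group is visibly cohesive at radius $3$. We must also hide the fact that this same group has few centers within distance $3\alpha$, while satisfying all groups at all levels in the sparse case. We do so by using one incidence relation twice, with opposite effects on the distances.

\begin{proof}
Let $(G,\kappa)$ be an instance of Theorem~\ref{thm:dks} with $\delta=10^{-5}$ and $\kappa\ge2$. The quota will be $q:=\binom\kappa2$.

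\emph{The incidence relation.}
Choose a prime $P$ with $5|V|\le P\le10|V|$ and view $V$ as a subset of $\mathbb F_P$. Let $h:=\lfloor P/(5\kappa)\rfloor$, $W:=\mathbb F_P^2$ and $\rho:=|W|$. For $w=(a,b)\in W$, put
\[
V_w:=\{v\in V: av+b\in\{0,\dots,h-1\}\}.
\]
For a uniformly random $w$, the events $v\in V_w$ are pairwise independent, and each has probability $h/P\in[\frac1{10\kappa},\frac1{5\kappa}]$. We say that $w$ \emph{hits} a set of edges $F$ if $V_w$ contains an endpoint of an edge of $F$. We claim:
\begin{itemize}
\item[(a)] If $F$ has at most $\kappa$ endpoints, then at most $\rho/5$ elements of $W$ hit $F$. This applies in particular to a single edge.
\item[(b)] In the sparse case, if $|F|\ge q/2$, then at least $4\rho/5$ elements of $W$ hit $F$.
\end{itemize}
Claim (a) is the union bound. For (b), averaging shows that every set of at least $\kappa$ vertices has density at most $\delta$. Hence a set of at most $50\kappa$ vertices spans at most $1250\,\delta\kappa^2<\kappa^2/8\le q/2$ edges, and $F$ has more than $50\kappa$ endpoints. The number of these endpoints in $V_w$ has mean $\mu\ge5$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/5$.

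\emph{The instance.}
Let $\ell^*:=\lfloor8\rho/5\rfloor$ and $k:=3\rho+\ell^*|E|$. For every edge $e$, create $\ell^*$ co-located agents. For every $w\in W$, create two \emph{inner} candidates, exactly one of which is selected, and two \emph{outer} candidates, both selected. Their distances to the agents of $e$ are as follows.
\[
\begin{array}{l|cc}
 & w\text{ hits }e & w\text{ does not hit }e\\\hline
\text{inner candidates of }w & 3 & 1\\
\text{outer candidates of }w & 3\alpha & 3\alpha+2
\end{array}
\]
Complete $X$ with $k-3\rho$ further candidates at distance $3\alpha+2$ from all these agents, and apply Lemma~\ref{lem:metric}. Finally, add one point at distance $3\alpha+2$ from all others, which the diameter bound permits. Place enough \emph{idle} agents there to make $n=kq$.

\emph{Clique case.}
Let $S$ consist of the agents of the $q$ edges of the clique, so $|S|=\ell^*q$. By (a), at least $8\rho/5\ge\ell^*$ inner candidates are at distance $1$ from all of $S$. Thus $S$ is $\ell^*$-cohesive at radius $1$. A center at distance less than $3\alpha+2$ from a member of $S$ is either inner, or an outer center of some $w$ that hits the clique. There are at most $\rho+2\rho/5<\ell^*$ such centers. Hence $X$ violates $\gamma$-PRF.

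\emph{Sparse case.}
Let $S$ be $\ell$-cohesive at radius $r$, with $|S|\ge\ell q$. We show that $|X\cap A_{\alpha r}(S)|\ge\ell$. This is clear for $r\ge3\alpha+2$, so assume $1\le r<3\alpha+2$. Then $S$ has no idle agent. By (a), each member of $S$ has at least $4\rho/5$ inner centers at distance $1$, so we are done if $\ell\le4\rho/5$.

Suppose that $\ell>4\rho/5$, and let $F$ be the set of edges with an agent in $S$. Then $|F|\ge\ell q/\ell^*\ge q/2$, so (b) applies. If $r<3$, the only candidates within $r$ of all of $S$ are inner candidates of elements that do not hit $F$. There are at most $2\rho/5<\ell$ of them, which contradicts cohesiveness. Hence $r\ge3$, and $A_{\alpha r}(S)$ contains all inner centers and the outer centers of every element that hits $F$. This gives
\[
|X\cap A_{\alpha r}(S)|\ge\rho+8\rho/5=13\rho/5 .
\]
By (a), a single member of $S$ has at most $2\rho+2\rho/5$ candidates within distance $r$. Cohesiveness thus forces $\ell\le12\rho/5$, and $X$ satisfies $\alpha$-PRF.

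The construction takes polynomial time, and an $(\alpha,\gamma)$-audit distinguishes the two cases.
\end{proof}

\subsection{The Core and Sum Representation}\label{sec:core-hard}

\begin{theorem}\label{thm:core-hard}
Let $\gamma<3\alpha$.
\begin{itemize}
\item[(i)] For $\alpha\ge1$, there is no polynomial-time $(\alpha,\gamma)$-audit for the core unless $\mathrm P=\mathrm{NP}$.
\item[(ii)] For $\alpha>1$ and $\beta\ge1$, there is no polynomial-time $(\alpha,\gamma)$-audit for sum representation unless ETH fails.
\end{itemize}
\end{theorem}

Both reductions hide a deviation at distance $1$ among candidates that are otherwise at distance $3$. They are given in Appendix~\ref{app:hard}.

\subsection{The Number of Distances an Audit Must Read}\label{sec:queries}

The next bounds are unconditional and apply to randomized audits. They use a standard observation. Suppose that an audit must accept a \emph{base} instance and reject each of $K$ \emph{variants}, and that the variants differ from the base on pairwise disjoint sets of queries. On the base, the audit must then query each of these sets with probability at least $1/3$. It therefore makes at least $K/3$ queries in expectation.

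\begin{theorem}\label{thm:queries}
Let $k\ge2$ and $m\ge2k$, and let $n$ be a multiple of $k$.
\begin{itemize}
\item[(i)] An $(\alpha,\gamma)$-audit needs $\Omega(mn)$ queries for mPJR+ if $\gamma<3\alpha$, and for the core at level $1$ if $\gamma<\varphi(\alpha)$.
\item[(ii)] For every $\gamma$, an $(\alpha,\gamma)$-audit for PRF, mPJR+, or the core at level $1$ needs $\Omega((n+m)k)$ queries.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $x\in(0,1]$. Consider a star with $q-1$ agents at its hub $o$. The $m-k$ unselected candidates are leaves at distance $1$ from $o$, and the other $n-q+1$ agents are leaves at distance $1+x$. For each leaf agent $i$ and unselected candidate $c$, form a variant by adding an edge $(i,c)$ of length $x$. This lowers $d(i,c)$ from $2+x$ to $x$. It changes no other distance, because it brings neither $i$ nor $c$ closer to $o$. There are $\Omega(mn)$ variants.

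Now add the $k$ centers, at distance $1$ from each other and at distance $f(u)$ from each point $u$ of the star. The star has diameter at most $4$. So the result is a metric whenever $f\ge2$ and $|f(u)-f(v)|\le d(u,v)$ for all $u,v$.

For mPJR+, take $x=1$ and $f\equiv3\alpha$. In the base, every group of at least $q$ agents contains a leaf agent, so its radius around any unselected candidate is $3$. Hence $X$ satisfies $\alpha$-mPJR+. In the variant $(i,c)$, the hub agents together with $i$ have radius $1$ around $c$ and have no center closer than $3\alpha$.

For the core, write $\varphi=\varphi(\alpha)$ and take $x=(\varphi-1)/(\varphi+1)$. The identity $\varphi(\varphi-1)=\alpha(3\varphi+1)$ gives $\varphi x=\alpha(2+x)\ge2$. Let
\[
f(o)=\varphi,\qquad f(c)=\varphi-1=\varphi x+x,\qquad f(i)=\varphi x
\]
for all unselected candidates $c$ and leaf agents $i$. Then $f(o)-f(c)=1$, $f(c)-f(i)=x$ and $f(o)-f(i)=1+x$, so the base and all variants are metrics. In the base, a leaf agent is at distance $\alpha(2+x)$ from $X$ and at least $2+x$ from every candidate. Only the $q-1$ hub agents can gain a factor larger than $\alpha$, so $X$ is in the $\alpha$-core. In the variant $(i,c)$, the hub agents and $i$ all gain the factor $\varphi$ by moving to $c$.

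(ii) We use two base instances in which distinct points are at distance $1$. In the first, there are $k$ sites with $q$ agents each, and every candidate has a point of its own. A variant moves one unselected candidate to one site. This gives $k(m-k)$ variants.

In the second, there are $\lfloor k/2\rfloor$ sites, each holding one unselected candidate and $q-1$ agents. All other agents and candidates have points of their own. A variant moves one of these other agents to one site. This gives at least $\lfloor k/2\rfloor\cdot n/2$ variants.

In both bases, all centers are at distance $1$ from all agents, and each candidate is closer than $1$ to fewer than $q$ agents. So all three axioms hold with factor $1$. In each variant, $q$ agents coincide with an unselected candidate and have no center at distance $0$, so all three axioms fail with every factor. A variant changes only the queries between the moved point and the occupants of its new site, and these sets of queries are disjoint.
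\end{proof}

\section{Efficient Verification via Spot Checks}

We now match these lower bounds. A coalition that claims $\ell$ centers contains at least an $\ell/k$ fraction of the agents, so it is easy to find one of its members by sampling. Each of our audits runs a test around the sampled agents, which we call \emph{pivots}. Testing a high level costs more, but fewer pivots are needed for it.

\begin{definition}[Spot check]
A \emph{spot check} draws pivots $p_1,\dots,p_{3k}$ independently and uniformly from $N$, and tests $p_j$ at all levels $\ell\le\lambda_j:=\min\{k,\lfloor3k/j\rfloor\}$. A \emph{full check} tests every agent at every level. Either check rejects if one of its tests rejects, and accepts otherwise.
\end{definition}

\begin{lemma}\label{lem:sample}
We have $\sum_j\lambda_j=O(k\log(2k))$. If $\ell\in[k]$ and $S\subseteq N$ has at least $\theta\ell q$ agents, then a spot check tests a member of $S$ at level $\ell$ with probability at least $1-e^{-2\theta}$.
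\end{lemma}

\begin{proof}
The first claim follows from the harmonic sum. For the second, $\lfloor3k/\ell\rfloor\ge2k/\ell$ pivots are tested at level $\ell$, and each lies in $S$ with probability at least $\theta\ell/k$.
\end{proof}

To reject, an audit has to detect only one violation, so no union bound over coalitions is needed. Throughout, $T_{p,\ell}$ denotes the $\ell$ candidates closest to $p$, with ties broken in a fixed order.

\subsection{PRF}

Let $r_{p,\ell}$ be the smallest radius of a ball around $p$ that contains at least $\ell q$ agents, and let $s_{p,\ell}:=d^\ell(p,M)$. The \emph{PRF test} for $(p,\ell)$ rejects if
\[
\bigl|X\cap B\bigl(p,\;r_{p,\ell}+\alpha(r_{p,\ell}+s_{p,\ell})\bigr)\bigr|<\ell .
\]

\begin{theorem}\label{thm:prf}
A spot check with the PRF test is an $(\alpha,3\alpha+2)$-audit for PRF. It makes $O((n+m)k)$ queries and runs in time $O((n+m)k\log(n+m))$. A full check gives the same guarantee deterministically in polynomial time.
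\end{theorem}

\begin{proof}
Suppose that the test for $(p,\ell)$ rejects, and let $S:=N\cap B(p,r_{p,\ell})$ and $r:=r_{p,\ell}+s_{p,\ell}$. Then $|S|\ge\ell q$, and $T_{p,\ell}$ shows that $S$ is $\ell$-cohesive at radius $r$. The set $A_{\alpha r}(S)$ lies in the tested ball, so $S$ witnesses a violation of $\alpha$-PRF.

Conversely, let $(S,\ell,r)$ witness a violation of $(3\alpha+2)$-PRF, and let $p\in S$. Since $S$ is $\ell$-cohesive at radius $r$, we have $s_{p,\ell}\le r$ and $S\subseteq B(p,2r)$. Thus $r_{p,\ell}\le2r$, and the tested ball has radius at most $(3\alpha+2)r$. It is centered at a member of $S$, so it contains fewer than $\ell$ centers and the test rejects. By Lemma~\ref{lem:sample}, a spot check runs such a test with probability at least $1-e^{-2}$.

For each pivot it suffices to sort the agents, the candidates and the centers by distance.
\end{proof}

\subsection{mPJR+}\label{sec:plus}

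Counting the centers in a ball costs an additive $2$ in the factor. By Theorem~\ref{thm:prf-hard}, this loss cannot be avoided for PRF. For mPJR+ we avoid it by searching all coalitions near the pivot with a minimum cut.

Two devices keep the networks small. At each radius, we merge the agents that are very close to the anchoring candidate, so that each agent appears individually at few radii. We also delete agents with too many nearby centers to take part in a violation at the pivot's levels.

Assume $M\ne X$, since otherwise mPJR+ holds trivially. Fix $\eps\in[0,1)$. The \emph{mPJR+ test} for a pivot $p$ handles all levels up to $\lambda$ at once.

\begin{enumerate}
\item Let $c$ be an unselected candidate closest to $p$.
\item Choose radii from the distances $d(i,c)$, $i\in N$, as follows. Start with the largest. After choosing $R$, choose the largest distance strictly below $R/(1+\eps)$, if there is one.
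\item For each chosen radius $R$, build a bipartite graph whose right vertices are centers.
\begin{itemize}
\item Each agent $i$ with $\eps R<d(i,c)\le R$ is a left vertex of weight $1$, adjacent to the centers in $B(i,\alpha R)$.
\item The agents with $d(i,c)\le\eps R$, if there are any, form one \emph{merged} left vertex. Its weight is their number, and it is adjacent to the centers in $B(c,(\alpha+\eps)R)$.
\end{itemize}
Delete every left vertex with at least $\lambda$ neighbors.
\item Reject if, in one of these graphs, some set $Z$ of left vertices with total weight $w(Z)$ and neighborhood $\Gamma(Z)$ satisfies $w(Z)\ge(|\Gamma(Z)|+1)\,q$.
\end{enumerate}

\begin{theorem}\label{thm:plus}
For fixed $\eps\in(0,1)$, a spot check with the mPJR+ test is an $(\alpha,\,3(1+\eps)(\alpha+2\eps))$-audit for mPJR+ and runs in time $O(mk)+(nk)^{1+o(1)}$. For $\eps=0$ it is an $(\alpha,3\alpha)$-audit and runs in polynomial time. In both cases it makes $O((n+m)k)$ queries.
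\end{theorem}

\begin{proof}
Suppose that the test rejects at radius $R$ with the set $Z$. Let $S$ be the agents that $Z$ stands for, and let $\ell:=|\Gamma(Z)|+1$. Then $|S|\ge\ell q$, which also gives $\ell\le k$, and $r(c,S)\le R$. A center within $\alpha R$ of a merged agent is within $(\alpha+\eps)R$ of $c$. Hence $X\cap A_{\alpha R}(S)\subseteq\Gamma(Z)$, and $(c,S,\ell)$ violates $\alpha$-mPJR+.

Conversely, put $\gamma:=3(1+\eps)(\alpha+2\eps)$, let $(c^*,S,\ell)$ violate $\gamma$-mPJR+, and let $r:=r(c^*,S)$. With probability at least $1-e^{-2}$, some pivot $p\in S$ is tested with $\lambda\ge\ell$. Its candidate $c$ satisfies $d(p,c)\le d(p,c^*)\le r$. Therefore every $i\in S$ satisfies
\begin{equation}\label{eq:three}
d(i,c)\le d(i,c^*)+d(c^*,p)+d(p,c)\le3r .
\end{equation}
Step 2 chooses a radius $R$ with $r(c,S)\le R\le(1+\eps)\,r(c,S)$. In the graph for $R$, before the deletions, let $Z$ be the set of left vertices that stand for at least one member of $S$. Then $w(Z)\ge\ell q$. Every center in $\Gamma(Z)$ is within $(\alpha+2\eps)R\le\gamma r$ of a member of $S$. Hence $|\Gamma(Z)|\le\ell-1<\lambda$. No vertex of $Z$ is deleted, and the test rejects.

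It remains to bound the resources. We first compute each agent's sorted list of centers, using $nk$ queries. For each pivot, we find $c$ and sort the agents and the centers by distance from $c$. This takes $O(m+n)$ queries and $O(m+n\log n)$ time. No other distances are needed. Using the sorted lists, each left vertex is built or discarded in time $O(\lambda)$.

Step 4 is a minimum-cut computation \citep{picard1976,springham2026}. Connect a source to each left vertex $v$ with capacity $k\,w(v)$. Direct the edges of the graph to the right and give them capacity $nk+1$. Connect each non-isolated center to a sink with capacity $n$. The source edges have total capacity at most $nk$, so a minimum cut contains no middle edge. Its value is therefore
\[
k\sum_vw(v)+\min_Z\bigl(n|\Gamma(Z)|-k\,w(Z)\bigr),
\]
and the test rejects exactly when the minimum over $Z$ is at most $-n$. There are at most $n$ radii per pivot, so the running time is polynomial even for $\eps=0$.

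Now let $\eps>0$. An agent $i$ is an unmerged vertex only for radii in $[d(i,c),\,d(i,c)/\eps)$, and at most $1+\log_{1+\eps}(1/\eps)=O(1)$ chosen radii lie in this interval. Each radius adds at most one merged vertex. The networks of $p_j$ thus have $O(n)$ left vertices and $O(n\lambda_j)$ edges in total. By Lemma~\ref{lem:sample}, all networks together have $O(nk\log(2k))$ edges. A minimum cut in a network with $t$ edges and integer capacities at most $U$ can be found in time $t^{1+o(1)}\log U$ \citep{brand2023}. This gives the stated bound.
\end{proof}

The last step in \eqref{eq:three} is free when the pivot is itself an unselected candidate. This improves the threshold in the most common setting. The proof is in Appendix~\ref{app:two}.

\begin{proposition}\label{prop:two}
Suppose that the agents are distinct, $M=N$, and $q\ge2$. For every fixed $\gamma>2\alpha$ there is an $(\alpha,\gamma)$-audit for mPJR+ that runs in time $(nk)^{1+o(1)}$. For $\gamma<2\alpha$, $k\ge2$ and integral $q$, every such audit needs $\Omega(n^2)$ queries.
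\end{proposition}

\begin{remark}
The same upper bound applies to $k$-means, where $M$ is a whole Euclidean space. In Step 1 we take $c=p$. If $p$ happens to be a center, a violation anchored at $p$ persists when the anchor is moved to a sufficiently close unselected point, because $X$ is finite and the balls are closed.
\end{remark}

\subsection{The Core}

The \emph{core test} for $(p,\ell)$ rejects if at least $\ell q$ agents $i$ satisfy $d^\ell(i,X)>\alpha\,d^\ell(i,T_{p,\ell})$.

\begin{theorem}\label{thm:core}
At every level, a full check with the core test is a deterministic polynomial-time $(\alpha,3\alpha)$-audit, and a spot check is an $(\alpha,\varphi(\alpha))$-audit. The verdict for a level uses only the tests at that level, and one spot check produces the verdicts for all levels in time $O((n+m)k\log(n+m))$.
\end{theorem}

\begin{proof}
A rejection exhibits a violation of the $\alpha$-core with $T=T_{p,\ell}$.

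Conversely, let $(S,T)$ violate the $\gamma$-core at level $\ell$, and write $\delta_i:=d^\ell(i,T)$. Each $i\in S$ has at least $\ell$ members of $T$ within distance $\delta_i$. By averaging, there is $c\in T$ for which $S':=\{i\in S:d(i,c)\le\delta_i\}$ has at least $\ell|S|/|T|\ge\ell q$ agents. For $i,p\in S'$ we have $d(i,p)\le\delta_i+\delta_p$ and $d^\ell(p,T_{p,\ell})\le\delta_p$. Hence
\begin{equation}\label{eq:dev}
d^\ell(i,T_{p,\ell})\le\delta_i+2\delta_p .
\end{equation}

Let $\gamma=3\alpha$. A full check tests the agent $p\in S'$ with the smallest $\delta_p$. For this pivot, every $i\in S'$ satisfies $d^\ell(i,X)>3\alpha\delta_i\ge\alpha\,d^\ell(i,T_{p,\ell})$, and the test rejects.

Let $\gamma=\varphi(\alpha)$. We show that the test rejects for \emph{every} $p\in S'$, so that Lemma~\ref{lem:sample} applies. For $i\in S'$ we have two lower bounds:
\[
d^\ell(i,X)>\gamma\delta_i,\qquad d^\ell(i,X)\ge d^\ell(p,X)-d(i,p)>(\gamma-1)\delta_p-\delta_i .
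\]
Let $\theta:=2\alpha/(\gamma-1)$, which lies in $(0,1)$ because $\gamma>3\alpha+1$. Averaging the two bounds with weights $1-\theta$ and $\theta$ gives
\[
d^\ell(i,X)>\bigl(\gamma-\theta(\gamma+1)\bigr)\delta_i+2\alpha\delta_p=\alpha(\delta_i+2\delta_p).
\]
The equality holds because $\gamma^2-(3\alpha+1)\gamma-\alpha=0$ is equivalent to $(\gamma-\alpha)(\gamma-1)=2\alpha(\gamma+1)$. By \eqref{eq:dev}, the test rejects.

For the running time, we sort the centers for each agent and the candidates for each pivot. As $\ell$ grows, $d^\ell(i,T_{p,\ell})$ is a running maximum. The tests for $p_j$ thus take $O(n\lambda_j)$ further time.
\end{proof}

\subsection{Sum Representation}

The \emph{sum test} for $(p,\ell)$ computes $g_i:=D^\ell(i,X)-\alpha D^\ell(i,T_{p,\ell})$ for every agent. It rejects if some group $S$ of at least $\beta\ell q$ agents has $\sum_{i\in S}g_i>0$. If groups of this size exist, the best one consists of the $\lceil\beta\ell q\rceil$ agents with the largest values and all remaining agents with a positive value. It can be found in linear time.

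\begin{theorem}\label{thm:sum}
A full check with the sum test is a deterministic polynomial-time $(\alpha,3\alpha)$-audit for sum representation. For $\eps\in(0,1)$, running $\lceil1+1/\eps\rceil$ independent spot checks gives an $(\alpha,(3+2\eps)\alpha)$-audit in time $O(\eps^{-1}(n+m)k\log(n+m))$.
\end{theorem}

\begin{proof}
A rejection exhibits a violation with factor $\alpha$. Conversely, let $\eps\ge0$, let $(S,T,\ell)$ be a violation with factor $(3+2\eps)\alpha$, and write $D_i:=D^\ell(i,T)$. Summing the triangle inequality over $T$ gives $\ell\,d(i,p)\le D_i+D_p$. Hence
\[
D^\ell(i,T_{p,\ell})\le\ell\,d(i,p)+D^\ell(p,T_{p,\ell})\le D_i+2D_p .
\]
Call $p\in S$ \emph{good} if $D_p$ is at most $1+\eps$ times the average of $D_i$ over $S$. For a good pivot, $\sum_{i\in S}D^\ell(i,T_{p,\ell})\le(3+2\eps)\sum_{i\in S}D_i$, so the test rejects. A good pivot exists even for $\eps=0$, which proves the first claim. By Markov's inequality, at least an $\eps/(1+\eps)$ fraction of $S$ is good. By Lemma~\ref{lem:sample}, the probability that no spot check tests a good pivot at level $\ell$ is at most $e^{-2}$. The running time is bounded as in Theorem~\ref{thm:core}, with running sums in place of running maxima.
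\end{proof}

\section{Discussion}

\paragraph{What a spot check certifies.}
With $\alpha=1$, one spot check either finds a coalition that violates PRF or gives statistical evidence that the selection satisfies $5$-PRF. Under ETH, no polynomial amount of further work improves this guarantee. For mPJR+ and the core, more work does help, but any factor below the fast threshold costs $\Omega(mn)$ queries. The full checks also define efficiently verifiable axioms in the sense of \citet{he2026}. For example, passing all core tests at a given level is implied by the $\alpha$-core and implies the $3\alpha$-core. Unless P${}={}$NP, no efficiently verifiable relaxation is closer.

\paragraph{Limitations and future directions.}
Theorem~\ref{thm:prf-hard} and part (ii) of Theorem~\ref{thm:core-hard} assume ETH. We do not know whether P${}\ne{}$NP suffices, or whether the latter result holds for $\alpha=1$. Our lower bounds use general metrics, and the conditional ones let $k$ grow with the instance. The optimal factors in high-dimensional Euclidean space remain open, as do those of deterministic fast audits. Three of our four tests need only sorting and counting. The time bound for the mPJR+ test relies on almost-linear maximum flow, and we have not evaluated it with practical flow solvers.

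\appendix

\section{Hardness for the Core and Sum Representation}\label{app:hard}

Both constructions in this section satisfy the hypothesis of Lemma~\ref{lem:metric}.

\subsection{Proof of Theorem~\ref{thm:core-hard}(i)}

We reduce from \textsc{Balanced Biclique}, which is NP-complete \citep{garey1979}. The input is a bipartite graph with sides $L$ and $R$ and an integer $t\ge1$, and the question is whether it contains a complete $t\times t$ subgraph.

Let $q:=|L|+1$ and $k:=t+1$, and let the level be $t$. The unselected candidates are the vertices of $R$. There are three kinds of agents:
\begin{itemize}
\item one for each vertex of $L$, at distance $1$ from its neighbors and $3$ from the rest of $R$;
\item $tq-t$ \emph{universal} agents, at distance $1$ from all of $R$;
\item $t+1$ \emph{idle} agents, at distance $3$ from all of $R$.
\end{itemize}
Thus $n=kq$. The selection $X$ consists of $k$ centers at distance $3\alpha$ from every agent.

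Suppose that $(L',R')$ is a $t\times t$ biclique. Then $L'$ and the universal agents form a group of $tq$ agents who all gain the factor $3\alpha>\gamma$ by moving to $T=R'$. So $X$ is not in the $\gamma$-core.

Conversely, suppose that $(S,T)$ violates the $\alpha$-core at level $t$. Then $d^t(i,T)<3$ for all $i\in S$, so $S$ has no idle agent. Hence $|S|<(t+1)q$, which forces $|T|=t$. It follows that $T\subseteq R$ and that every member of $S$ is at distance $1$ from all of $T$. Since $|S|\ge tq$, at least $t$ members of $S$ come from $L$, and they form a biclique with $T$. Thus $X$ is in the $\alpha$-core whenever there is no biclique. \qed

\subsection{Proof of Theorem~\ref{thm:core-hard}(ii)}

Choose a rational $\eps\in(0,1/4)$ such that $H:=3(1-\eps)\alpha$ satisfies $H\ge3$ and $(1-2\eps)H>\gamma$. Let $b:=\lceil\beta\rceil$. Take an instance $(G,\kappa)$ of Theorem~\ref{thm:dks} and put $u:=\lceil\eps\kappa\rceil$. By choosing $\delta$ small and $\kappa$ large, we may assume that $u\le2\eps\kappa$ and that
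\[
\eta:=b\Bigl(\frac\delta{\eps^2}+\frac1u\Bigr)\qquad\text{satisfies}\qquad2\alpha\eta\le\min\{\alpha-1,\,3\eps\alpha\}.
\]
For each vertex $v$, create $b$ agents and one unselected \emph{vertex candidate}. This candidate is at distance $1$ from the agents of $v$ and of its neighbors, and at distance $3$ from all other agents. Let $k:=n$, so $q=1$. The selection $X$ consists of $u$ centers at distance $1$ from every agent and $k-u$ centers at distance $H$ from every agent.

\emph{Clique case.}
Let $\ell=\kappa$, let $S$ be the $b\kappa\ge\beta\ell q$ agents of the clique, and let $T$ be its vertex candidates. Every $i\in S$ has $D^\ell(i,T)=\kappa$ and $D^\ell(i,X)\ge H(\kappa-u)>\gamma\kappa$. So $X$ violates $\gamma$-sum representation.

\emph{Sparse case.}
Let $|T|=\ell$ and $|S|\ge\beta\ell$. If $\ell\le u$, then $D^\ell(i,X)=\ell\le D^\ell(i,T)$ for all $i$, so assume $\ell>u$.

Call a pair $(i,c)\in S\times T$ \emph{short} if $c$ is a vertex candidate and $d(i,c)=1$. Any $u$ agents of $S$ and $u$ candidates of $T$ involve at most $2u\le\kappa$ vertices, which span at most $\delta\kappa^2/2$ edges. They therefore form at most $b(\delta\kappa^2+u)\le\eta u^2$ short pairs. Averaging over all such choices, at most an $\eta$ fraction of $S\times T$ is short.

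Every pair that is not short has distance at least $3$, unless it uses one of the $u$ centers at distance $1$. Hence the average of $D^\ell(i,T)$ over $S$ is at least $u+3(\ell-u)-2\eta\ell$. Also $D^\ell(i,X)=u+H(\ell-u)$ for every $i$. The average of $\alpha D^\ell(i,T)-D^\ell(i,X)$ over $S$ is thus at least
\[
(\alpha-1)u+3\eps\alpha(\ell-u)-2\alpha\eta\ell\ge0 .
\]
So $X$ satisfies $\alpha$-sum representation, and an $(\alpha,\gamma)$-audit distinguishes the two cases. \qed

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

For the upper bound, run two independent spot checks with the mPJR+ test. A group $S$ that violates the axiom at level $\ell$ contains fewer than $\ell$ centers. Since $q\ge2$, at least $\ell q/2$ of its members are unselected. By Lemma~\ref{lem:sample}, one of them is tested with $\lambda\ge\ell$ with probability at least $1-e^{-2}$. For this pivot $c=p$, so \eqref{eq:three} improves to $2r$. The rest of the proof of Theorem~\ref{thm:plus} then gives the factor $2(1+\eps)(\alpha+2\eps)$, which is at most $\gamma$ for small $\eps$.

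For the lower bound, place the $k$ selected agents at distance $2\alpha$ from all other agents. Among the $k(q-1)$ unselected agents, form $\lfloor k/2\rfloor$ disjoint groups of size $q-1$. Agents in the same group are at distance $1$, and all remaining distances are $2$. A ball of radius less than $2$ contains fewer than $q$ agents, so this base instance satisfies $\alpha$-mPJR+.

A variant picks an agent $c$ in one of the groups and an unselected agent $i$ outside all groups, and lowers $d(i,c)$ to $1$. The distances among unselected agents remain in $\{1,2\}$, so this is a metric. The group of $c$ together with $i$ consists of $q$ agents within distance $1$ of $c$, and it has no center closer than $2\alpha$. Each variant changes a different single distance, and the number of variants is at least
\[
\frac k3(q-1)\cdot\frac k2(q-1)\ge\frac{n^2}{24}.
\]
The observation at the start of Section~\ref{sec:queries} completes the proof. \qed

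\end{document}
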